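\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Acal}{\mathcal{A}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Exact Conditions for Minority Collapse in Contrastive Learning\\ with Arbitrary Class Proportions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when distinct classes receive the same optimal representation in Contrastive Learning (CL). Nguyen, Aeron, Brown and Ishwar gave a sufficient condition for this Minority Collapse (MC) with one majority class and equiprobable minority classes, and left the case of several majority classes open. We give a necessary and sufficient condition for arbitrary class proportions and every differentiable loss in their family, when negatives are drawn from the whole dataset. At most one group of classes collapses, and its total probability is smaller than that of every other class. For their InfoNCE loss, with any temperature and any number of negatives, we prove a trichotomy: all classes but the largest collapse, all but the two largest collapse, or the $C$ class means form a nondegenerate simplex. The optimal Gram matrix therefore has rank $1$, $2$ or $C-1$, and the two largest class probabilities decide which. In particular, MC never occurs with three or more equiprobable majority classes, however severe the imbalance. We find the exact threshold for one majority class and for two equiprobable ones. For one majority class, the known constants $0.9292$ and $0.9438$ for the two negative sampling schemes improve to $0.9002\ldots$ and $0.7510\ldots$, which are best possible.
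\end{abstract}

\section{Introduction}
CL trains a representation map so that an anchor sample lies close to a positive sample and far from $k$ negative samples. When the map is unconstrained and the $C$ classes are equally likely, the optimum sends each class to one vertex of a regular simplex \cite{graf,jiang}. Imbalance deforms this simplex, and several rare classes may end up at the same point. This is called minority collapse \cite{fang}. No downstream classifier can separate classes that have collapsed, so it matters which class proportions produce it. We study this question in the framework of Nguyen, Aeron, Brown and Ishwar \cite{nguyen}.

\subsection{Limitations of related work and contributions}

\textbf{Optimal geometry under imbalance:} Behnia and Thrampoulidis \cite{behnia} reduce the empirical supervised contrastive loss to a convex program with a unique solution. Nguyen et al.\ \cite{nguyen} obtain a convex program for a general family of losses and any $k$, and show that its solution has rank at most $C-1$. These works and Vock et al.\ \cite{vock} show that classes of equal size are placed symmetrically. More recently, Jeong et al.\ \cite{jeong} derive class-level lower bounds for long-tailed data, and Li et al.\ \cite{li} show that inverse-frequency reweighting restores the regular simplex. To our knowledge, the exact rank of the optimum has not been determined for general class proportions.

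\textbf{Thresholds for minority collapse:} For classifiers trained with cross-entropy on two class sizes, a sharp threshold is known \cite{hong}. For the empirical supervised contrastive loss, Yi et al.\ \cite{yi} give conditions under which equally large tail classes merge opposite one head class. The closest result to ours is \cite[Theorem~4]{nguyen}. It assumes one majority class of probability $\lambda_1$ and equiprobable minority classes, and gives a sufficient condition for MC. For InfoNCE, the resulting conditions are $\lambda_1\ge0.9292$ when negatives come from all classes (UCL) and $\lambda_1\ge0.9438$ when they avoid the class of the anchor (SCL). Thresholds for more than one majority class are posed there as open problem~(c).

\medskip
Our results are as follows. The first three concern UCL.
\begin{enumerate}
\item For every differentiable generalized loss and \textbf{\textit{all class proportions}}, we give a necessary and sufficient condition for a set of classes to collapse. It does not depend on how probability is divided within the set (Theorem~\ref{thm:structure}).
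\item For InfoNCE we prove that \textbf{\textit{the optimal Gram matrix has rank $1$, $2$ or $C-1$}}, and that at most two classes can remain outside a collapsed group (Theorem~\ref{thm:tri}). This is our main result.
\item We give the exact condition for one majority class with arbitrary minority classes (Theorem~\ref{thm:one}) and for $m\ge2$ equiprobable majority classes (Theorem~\ref{thm:several}). For InfoNCE there is a sharp threshold when $m\le2$ and no collapse when $m\ge3$. This answers problem~(c) of \cite{nguyen} for UCL.
\item For SCL we give the exact condition in the scenario of \cite{nguyen} (Theorem~\ref{thm:scl}).
\end{enumerate}

Section~\ref{sec:setup} fixes the model and Section~\ref{sec:cert} gives an optimality certificate. Sections~\ref{sec:structure}--\ref{sec:thresholds} state the results, Section~\ref{sec:num} compares the constants, and Section~\ref{sec:summary} lists what remains open. All proofs are in Appendix~\ref{app}.

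\noindent\textbf{Notation:} We write $\Ccal=\{1,\dots,C\}$, $\Lambda=\diag(\lambda_1,\dots,\lambda_C)$ and $\lambda(B)=\sum_{i\in B}\lambda_i$. The trace inner product is $\langle\cdot,\cdot\rangle$, and $\partial_1\psi$ is the derivative of $\psi$ in its first argument.

\section{Contrastive learning problem setup and notation}\label{sec:setup}

\begin{definition}[Generalized CL loss \cite{jiang,nguyen}]
Let $k\ge1$ and let $\psi:\RR^k\to\RR$ be strictly convex and strictly increasing in each argument. The risk of a representation map $f$ is
\[
L(f)=\EE\,\psi\big(f(x)^\top(f(x_1^-)-f(x^+)),\dots,f(x)^\top(f(x_k^-)-f(x^+))\big).
\]
\end{definition}

The main example is the InfoNCE loss with inverse temperature $\beta>0$,
\begin{equation}\label{eq:nce}
\psi(t_1,\dots,t_k)=\frac1\beta\log\Big(1+\frac1k\sum_{l=1}^k e^{\beta t_l}\Big).
\end{equation}
The loss called InfoNCE in \cite{nguyen} is the case $\beta=1$. We make four assumptions.

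\noindent\textbf{A1: Labels.} The label $y$ of the anchor has distribution $\lambda$ on $\Ccal$, where $C\ge2$ and all $\lambda_i>0$. Given $y$, the negative labels $y_1,\dots,y_k$ are iid. Their distribution is $\lambda$ in UCL, and $\lambda$ conditioned to differ from $y$ in SCL. We work in UCL except in Section~\ref{sec:scl}.

\noindent\textbf{A2: Samples.} The positive sample has label $y$. Given the labels, all samples are independent draws from their class-conditional distributions.

\noindent\textbf{A3: Unconstrained features.} The map $f$ is any measurable map into the unit ball of $\RR^d$, and the label is a function $y(x)$ of the sample.

\noindent\textbf{A4: Smoothness.} The function $\psi$ is differentiable. By convexity and monotonicity, its partial derivatives are then continuous and positive.

Averaging $\psi$ over permutations of its arguments leaves $L$ unchanged, so we take $\psi$ to be symmetric. Let $\Acal$ be the set of positive semidefinite $C\times C$ matrices with unit diagonal, and put
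\[
S(A)=\EE\,\psi(A_{yy_1}-1,\dots,A_{yy_k}-1),\qquad A\in\Acal .
\]
We use the following facts from \cite[Lemmas~3 and~4]{nguyen}: \emph{$S$ is strictly convex on $\Acal$, it has a unique minimizer $A^*$, and $\rank A^*\le C-1$.} By uniqueness, $A^*$ is invariant under permutations of equiprobable classes \cite[Theorem~3]{nguyen}. The \emph{optimal class means} are unit vectors $\mu_1^*,\dots,\mu_C^*$ with Gram matrix $A^*$. The Jensen argument of \cite{jiang,nguyen} connects them to the risk.

\begin{lemma}\label{lem:reduce}
In both UCL and SCL, $L(f)\ge S(A^*)$ for every $f$. Equality holds if and only if $f(x)=\mu^*_{y(x)}$ almost surely for some choice of optimal class means. Hence the bound is attained exactly when $d\ge\rank A^*$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:basic}.\end{proof}

\begin{remark}
The MC theorem of \cite{nguyen} and all our theorems are statements about $A^*$, which does not depend on how the positive pair is coupled. The independence of $x$ and $x^+$ in A2, which \cite{nguyen} does not assume for UCL, is used only in Lemma~\ref{lem:reduce}. Some such assumption is needed there. If $x^+=x$ and each of $C$ balanced classes has two equally likely samples, then unit-norm maps have the risk of a problem with $2C$ balanced classes. For $d\ge2C-1$, a simplex with $2C$ vertices then has risk below $S(A^*)$.
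\end{remark}

\section{Optimality certificate for class means}\label{sec:cert}
For $A\in\Acal$ and $i,j\in\Ccal$, including $i=j$, define
\begin{align}
g_{ij}&=k\,\EE\,\partial_1\psi(A_{ij}-1,A_{iy_2}-1,\dots,A_{iy_k}-1),& K_{ij}&=g_{ij}+g_{ji}>0,\label{eq:K}\\
\sigma_i&=\sum_j\lambda_jK_{ij}A_{ij},& Z&=K-\diag(\sigma_i/\lambda_i).\label{eq:Z}
\end{align}
We call $\sigma_i$ the \emph{multiplier} of class $i$. The next lemma is the standard semidefinite optimality condition. Behnia and Thrampoulidis \cite{behnia} use the same condition, and the same perturbation into an unused dimension, for the supervised contrastive loss.

\begin{lemma}\label{lem:kkt}
Let $A\in\Acal$ be the Gram matrix of $\mu_1,\dots,\mu_C$. Then $A=A^*$ if and only if $Z\succeq0$. In that case, for every $i$,
\begin{equation}\label{eq:stat}
\sum_j\lambda_jZ_{ij}\mu_j=0,\qquad\text{equivalently}\qquad\sum_j\lambda_jK_{ij}\mu_j=\sigma_i\mu_i .
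\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:basic}.\end{proof}

The term $K_{ii}$ cancels from $Z$. We include it in $\sigma_i$ because the sign of $\sigma_i$ then decides whether class $i$ can share its mean with another class.

\section{Characterizing the classes that collapse}\label{sec:structure}
We say that a set $B\subseteq\Ccal$ with $|B|\ge2$ \emph{collapses} if its optimal means coincide. The \emph{merged problem} replaces $B$ by a single class of probability $\lambda(B)$.

\begin{theorem}[Structure of minority collapse]\label{thm:structure}
Evaluate the multipliers at $A^*$ and let $T=\{i:\sigma_i\le0\}$. Then $T\ne\Ccal$, and the following hold.
\begin{enumerate}
\item[(a)] For $i\ne j$, we have $\mu_i^*=\mu_j^*$ if and only if $i,j\in T$.
\item[(b)] A set $B\subsetneq\Ccal$ with $|B|\ge2$ collapses if and only if the merged class has a nonpositive multiplier at the optimum of the merged problem. In that case all optimal means and multipliers are inherited from the merged problem.
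\item[(c)] Every $j\notin T$ satisfies $\lambda_j>\lambda(T)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The certificate splits into the certificate of the merged problem and a variance term with coefficient $-\sigma_B$. Classes with nonpositive multipliers coincide because they minimize a common convex potential over the unit ball. Appendix~\ref{app:structure} gives the details.
\end{proof}

Thus at most one group collapses, and it consists of the rarest classes. Part~(c) rules out MC for many long-tailed distributions, whatever the loss.

\begin{corollary}
Let $\lambda_1\ge\dots\ge\lambda_C$. If $\lambda_m\le\lambda_{m+1}+\dots+\lambda_C$ for all $m\le C-2$, then the optimal means are pairwise distinct.
\end{corollary}
\begin{proof}
Otherwise $|T|\ge2$. By (c), $T=\{m+1,\dots,C\}$ for some $1\le m\le C-2$, and $\lambda_m>\lambda(T)$.
\end{proof}

The corollary covers Zipf's law $\lambda_i\propto1/i$ for $C\ge4$, and $\lambda_i\propto r^i$ for $(\sqrt5-1)/2\le r<1$. In both families $\lambda_1/\lambda_C$ is unbounded as $C$ grows.

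\section{Rank trichotomy for the InfoNCE loss}\label{sec:tri}

\begin{theorem}[Trichotomy]\label{thm:tri}
Let $\psi$ be the loss \eqref{eq:nce} with any $k\ge1$ and $\beta>0$. Let $C\ge4$ and $\lambda_1\ge\dots\ge\lambda_C$. Exactly one of the following holds.
\begin{enumerate}
\item[(i)] $\mu_2^*=\dots=\mu_C^*=-\mu_1^*$, and $\rank A^*=1$.
\item[(ii)] $\mu_3^*=\dots=\mu_C^*$, the vectors $\mu_1^*,\mu_2^*,\mu_3^*$ are distinct, and $\rank A^*=2$.
\item[(iii)] The optimal means are affinely independent, and $\rank A^*=C-1$.
\end{enumerate}
For fixed $k$ and $\beta$, the case that occurs depends only on $(\lambda_1,\lambda_2)$.
\end{theorem}
\begin{proof}
The argument has three steps. First, if $Z$ has rank one and the multipliers are nonnegative, then distinct means are affinely independent. If in addition one multiplier vanishes, the origin has barycentric weight above $1/3$ at every other mean, which is impossible for $C\ge4$ (Lemma~\ref{lem:rigid}). Second, we treat $\lambda_3=\dots=\lambda_C$ directly (Lemma~\ref{lem:sym}). Third, we deform a general $\lambda$ to that case, using induction on $C$ and Theorem~\ref{thm:structure}(b) to keep the means distinct along the way. See Appendices~\ref{app:compare}--\ref{app:tri}.
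\end{proof}

\begin{corollary}\label{cor:three}
For the loss \eqref{eq:nce} and $C\ge4$, case (iii) holds whenever the three largest classes are equiprobable.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:structure}(c), case (i) requires $\lambda_1>\lambda_2$ and case (ii) requires $\lambda_2>\lambda_3$.
\end{proof}

With Lemma~\ref{lem:reduce}, the trichotomy also gives the least dimension in which the risk $S(A^*)$ is attained. The sufficient condition $d\ge C-1$ of \cite[Theorem~2]{nguyen} is necessary in case (iii). In the other two cases $d=2$ suffices for every $C$.

\section{Exact thresholds for minority collapse}\label{sec:thresholds}

\subsection{One majority class}
For iid Bernoulli variables $b_2,\dots,b_k$ with mean $r$, let
\[
\Gamma(t,r)=k\,\EE\,\partial_1\psi(t,-2b_2,\dots,-2b_k).
\]

\begin{theorem}[One majority class]\label{thm:one}
Let $C\ge3$, $p=\lambda_1$ and $q=1-p$, with $\lambda_2,\dots,\lambda_C$ arbitrary. The set $\{2,\dots,C\}$ collapses if and only if
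\begin{equation}\label{eq:one}
p\,\big[\Gamma(-2,q)+\Gamma(-2,p)\big]\ge2q\,\Gamma(0,p).
\end{equation}
For the loss \eqref{eq:nce}, put $\zeta=e^{-2\beta}$. Then \eqref{eq:one} is equivalent to $p\ge p_k$, where $p_k\in(0,1)$ is the unique point of equality. We have $p_1=(1+\zeta)/(1+3\zeta)$ and $\sup_kp_k=\lim_kp_k=p_\infty$, where $p_\infty$ is the positive root of
\begin{equation}\label{eq:pinf}
2(1-\zeta)p^2+\zeta(7+\zeta)p-2(1+\zeta)=0 .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:one}.\end{proof}

\subsection{Several majority classes}
Let $m\ge2$ classes have probability $p/m$ each. Let the remaining $C-m\ge2$ classes, called the \emph{tail}, have arbitrary probabilities with sum $q=1-p\le1/2$. In the merged problem, call the tail $c=m+1$. For $s\in[0,1]$ define the Gram matrix $A(s)$ by
\[
A_{ic}(s)=-s,\qquad A_{ij}(s)=b(s):=\frac{ms^2-1}{m-1}\qquad(i\ne j,\ \ i,j\le m),
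\]
and let $K=K(q,s)$ be given by \eqref{eq:K}.

\begin{theorem}[Equiprobable majority classes]\label{thm:several}
The equation $psK_{12}=qK_{1c}$ has a unique root $s\in(0,1)$. The tail collapses if and only if
\begin{equation}\label{eq:several}
K_{1c}^2\ge K_{12}K_{cc}
\end{equation}
at this root. Moreover:
\begin{enumerate}
\item[(a)] For the loss \eqref{eq:nce} and $m=2$, equality holds in \eqref{eq:several} for exactly one value $q^*$ of $q$. It lies in $(0,1/3)$, and the tail collapses if and only if $q\le q^*$.
\item[(b)] For the loss \eqref{eq:nce} and $m\ge3$, the tail never collapses.
\item[(c)] For $k=1$ and any $\psi$, the tail collapses for some $q$ if and only if
\begin{equation}\label{eq:k1}
\psi'(-1)^2>\psi'(0)\,\psi'\!\big(-\tfrac m{m-1}\big).
\end{equation}
In that case it collapses if and only if $q/p\le s^*\psi'(-1-s^*)/\psi'(0)$, where $s^*\in(0,1)$ is the unique solution of $\psi'(-1-s)^2=\psi'(0)\,\psi'(b(s)-1)$.
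\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:several}.\end{proof}

\begin{remark}
Theorem~\ref{thm:one}, part (a) and Corollary~\ref{cor:three} show that all three cases of Theorem~\ref{thm:tri} occur. The trichotomy does not extend to all generalized losses. The loss $\psi(t)=\log(1+e^{\beta(t+1)})$ satisfies \eqref{eq:k1} when $\beta\ge(m-1)\log3$, so any number $m$ of classes can remain outside the collapsed group.
\end{remark}

\subsection{The SCL setting}\label{sec:scl}
In SCL, merging classes changes the distribution of the negatives, so Theorem~\ref{thm:structure} does not apply. The certificate still settles the scenario of \cite{nguyen}.

\begin{theorem}[One majority class in SCL]\label{thm:scl}
Let $n=C-1\ge2$, $\lambda_1=p=1-q$ and $\lambda_2=\dots=\lambda_C=q/n$. Put $r=(q-q/n)/(1-q/n)$. In SCL, the set $\{2,\dots,C\}$ collapses if and only if
\begin{equation}\label{eq:scl}
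p\Big[\Big(\frac1q-\frac1n\Big)\Gamma(-2,1)+\Gamma(-2,1-r)\Big]\ge2q\,\Gamma(0,1-r).
\end{equation}
For the loss \eqref{eq:nce} and $\zeta=e^{-2\beta}$, this holds for all $k\ge1$ and $n\ge2$ if and only if
\begin{equation}\label{eq:sclinf}
\zeta(1-q)(1+\zeta+q)\ge2(1+\zeta)q^2 .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:scl}.\end{proof}

\section{Numerical comparison}\label{sec:num}
The table lists thresholds on the total majority probability $p$ for InfoNCE with $\beta=1$. The entries in the last column are evaluations of the formulas above. We ran no training experiments.

\begin{center}
\begin{tabular}{lcc}
\toprule
Scenario & Sufficient value in \cite{nguyen} & Exact value\\
\midrule
UCL, one majority class, $k=1$ & $0.9292$ & $0.8074\ldots$\\
UCL, one majority class, all $k$ and $C$ & $0.9292$ & $0.9002\ldots$\\
SCL, one majority class, equal minorities, all $k$ and $C$ & $0.9438$ & $0.7510\ldots$\\
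UCL, two equal majority classes, $k=1$ & open & $0.946\ldots$\\
UCL, three or more equal majority classes, any $k$ & open & no collapse\\
\bottomrule
\end{tabular}
\end{center}

\section{Summary and open problems}\label{sec:summary}
In UCL, whether a set of classes collapses is decided by the sign of one multiplier in the merged problem. For InfoNCE this leaves three possible geometries, selected by the two largest class probabilities.

Three questions remain. (a) We do not have an analogue of Theorem~\ref{thm:tri} for SCL. (b) Our estimates use the factor $1/k$ in \eqref{eq:nce}, and we do not know which ranks occur without it. (c) In case (iii) the risk $S(A^*)$ cannot be attained when $d<C-1$, and the optimal geometry there is still unknown.

\begin{thebibliography}{10}
\bibitem{behnia} T.~Behnia and C.~Thrampoulidis. Supervised contrastive representation learning: Landscape analysis with unconstrained features. \emph{ISIT}, 2024.
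\bibitem{fang} C.~Fang, H.~He, Q.~Long and W.~J.~Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. \emph{PNAS} 118(43), 2021.
\bibitem{graf} F.~Graf, C.~Hofer, M.~Niethammer and R.~Kwitt. Dissecting supervised contrastive learning. \emph{ICML}, 2021.
\bibitem{hong} W.~Hong and S.~Ling. Neural collapse for unconstrained feature model under cross-entropy loss with imbalanced data. \emph{JMLR} 25(192), 2024.
\bibitem{jeong} J.~Jeong, J.~Sohn and K.~Lee. Rethinking representation geometry in supervised contrastive learning under long-tailed data. arXiv:2610.32039, 2026.
\bibitem{jiang} R.~Jiang, T.~Nguyen, S.~Aeron and P.~Ishwar. Hard-negative sampling for contrastive learning: Optimal representation geometry and neural- vs dimensional-collapse. \emph{TMLR}, 2024.
\bibitem{li} Q.~Li, H.~Xiao, L.~Shen and Y.~Huang. Neural collapse on imbalanced datasets and open-set scenario. arXiv:2611.07753, 2026.
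\bibitem{nguyen} T.~Nguyen, S.~Aeron, D.~R.~Brown III and P.~Ishwar. Optimal representations for generalized contrastive learning with imbalanced datasets. arXiv:2605.11291, 2026.
\bibitem{vock} R.~Vock, E.~Duchesnay and B.~Dufumier. A unified geometric framework for weighted contrastive learning. arXiv:2605.13943, 2026.
\bibitem{yi} L.~Yi et al. Geometry of long-tailed representation learning: Rebalancing features for skewed distributions. \emph{ICLR}, 2025.
\end{thebibliography}

\appendix
\section{Proofs and supporting results}\label{app}
We drop the star from the optimal means when no confusion can arise.

\subsection{Proofs of Lemmas~\ref{lem:reduce} and~\ref{lem:kkt}}\label{app:basic}
\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Let $\nu_i=\EE[f(x)\mid y=i]$. Jensen's inequality, conditional on the labels, gives
\[
L(f)\ge\EE\,\psi\big(\nu_y^\top\nu_{y_1}-\|\nu_y\|^2,\dots,\nu_y^\top\nu_{y_k}-\|\nu_y\|^2\big).
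\]
Let $A$ be the Gram matrix of the $\nu_i$ plus $\diag(1-\|\nu_i\|^2)$. Then $A\in\Acal$ and $A_{ij}-1\le\nu_i^\top\nu_j-\|\nu_i\|^2$ for all $i,j$, strictly when $i\ne j$ and $\|\nu_i\|<1$. Hence $L(f)\ge S(A)\ge S(A^*)$. Equality forces $\|\nu_i\|=1$ for all $i$ and $A=A^*$. A random vector in the unit ball whose mean has norm one is almost surely constant. The converse is immediate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kkt}]
The derivative of $S$ at $A$ in a symmetric direction $E$ is $\frac12\langle\Lambda K\Lambda,E\rangle$. By \eqref{eq:Z},
\begin{equation}\label{eq:row}
\sum_j\lambda_jZ_{ij}A_{ij}=0\quad\text{for every } i,
\end{equation}
so $\langle\Lambda Z\Lambda,A\rangle=0$. Suppose $Z\succeq0$ and let $A'\in\Acal$. Since $A'-A$ has zero diagonal, convexity gives
\[
S(A')-S(A)\ge\tfrac12\langle\Lambda Z\Lambda,A'-A\rangle=\tfrac12\langle\Lambda Z\Lambda,A'\rangle\ge0 .
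\]
Conversely, let $A=A^*$ and $v\in\RR^C$. For small $\epsilon\ge0$, the vectors $(\sqrt{1-\epsilon v_i^2}\,\mu_i,\sqrt\epsilon\,v_i)$ have norm one. Their Gram matrix has derivative $v_iv_j-\frac12(v_i^2+v_j^2)A_{ij}$ at $\epsilon=0$. The corresponding derivative of $S$ is $\frac12Q(v)$, where
\[
Q(v):=\sum_{i,j}\lambda_i\lambda_jK_{ij}v_iv_j-\sum_i\lambda_i\sigma_iv_i^2=v^\top\Lambda Z\Lambda v .
\]
It must be nonnegative, so $Z\succeq0$. Finally, two positive semidefinite matrices with zero inner product have zero product. Thus $Z\Lambda A=0$, which is \eqref{eq:stat}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure}}\label{app:structure}
\begin{proof}
The optimal means are not all equal, because $S$ is smaller at the identity than at the all-ones matrix.

\emph{Part (b).} Consider any configuration in which the classes of $B$ share one vector. The quantities $K_{ij}$ and $\sigma_i$ depend only on $\mu_i$, $\mu_j$ and the distribution of $\mu_y$. They therefore agree with those of the merged configuration. Write $\sigma_B$ for the common multiplier on $B$ and $\bar Q$ for the quadratic form of the merged configuration. Let $\bar v_B=\sum_{i\in B}\lambda_iv_i/\lambda(B)$, and let $\bar v_j=v_j$ for $j\notin B$. Then
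\[
Q(v)=\bar Q(\bar v)-\sigma_B\sum_{i\in B}\lambda_i(v_i-\bar v_B)^2 .
\]
The vector $\bar v$ and the centered deviations $v_i-\bar v_B$ can be chosen independently. As $|B|\ge2$, we have $Q\ge0$ if and only if $\bar Q\ge0$ and $\sigma_B\le0$. Lemma~\ref{lem:kkt} gives (b).

\emph{Part (a).} If $\mu_i=\mu_j$, then (b) with $B=\{i,j\}$ gives $i,j\in T$. For the converse, fix the optimal means and consider the first variation of the risk,
\[
U(z)=\EE\,\psi(z^\top\mu_{y_1}-1,\dots,z^\top\mu_{y_k}-1)+k\,\EE\,\psi(z^\top\mu_y-1,A^*_{yy_2}-1,\dots,A^*_{yy_k}-1).
\]
This function is convex, and $\nabla U(\mu_i)=\sum_l\lambda_l(g_{il}+g_{li})\mu_l=\sigma_i\mu_i$ by \eqref{eq:stat}. If $\mu_i\ne\mu_j$, the term with $y_1=\dots=y_k=i$ in the first expectation is strictly convex on the segment between them. Hence
\[
0<\big(\nabla U(\mu_i)-\nabla U(\mu_j)\big)^\top(\mu_i-\mu_j)=(\sigma_i+\sigma_j)(1-A^*_{ij}),
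\]
so $i$ and $j$ are not both in $T$. This proves (a), and $T\ne\Ccal$ follows.

\emph{Part (c).} Suppose $j\notin T$ and $\lambda_j\le\lambda(T)$. By (b) we may merge $T$ into one class without changing any multiplier. If $\lambda_j<\lambda(T)$, split that class into two of probabilities $\lambda_j$ and $\lambda(T)-\lambda_j$. By (b), this changes no multiplier either. In both cases we obtain a problem in which $\sigma_j>0$, while another class of probability $\lambda_j$ has a nonpositive multiplier. This contradicts the invariance of $A^*$ under exchanging equiprobable classes.
\end{proof}

\subsection{A comparison estimate for InfoNCE}\label{app:compare}
In Appendices~\ref{app:compare}--\ref{app:tri}, $\psi$ is the loss \eqref{eq:nce}. Put $D_{ij}=\beta(1-A_{ij})\ge0$. For $u\ge0$ and $\delta\in[0,\infty)^C$, define
\begin{equation}\label{eq:H}
R=\frac1k\sum_{t=2}^ke^{-\delta_{y_t}}\in\Big[0,\frac{k-1}k\Big],\qquad X=\frac1{1+e^{-u}/k+R}\in\Big[\frac12,1\Big],\qquad H(u,\delta)=\EE X .
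\end{equation}
Let $h_i(u)=H(u,D_{i\cdot})$, where $D_{i\cdot}$ is row $i$ of $D$, and let $\kappa_{ij}(u)=e^{-u}(h_i(u)+h_j(u))$. Then $K_{ij}=\kappa_{ij}(D_{ij})$. We use the constants
\[
\eta_0=\frac{k(k-1)}{2(2k-1)^2}\le\frac18,\qquad\eta_1=\frac1{k+1}+\eta_0,\qquad\eta_2=\frac{k(k-1)}{2(k+1)^2}.
\]
They satisfy
\begin{equation}\label{eq:eta}
2\eta_1+\eta_2\le1 .
\end{equation}
Indeed, equality holds for $k=1$ and $k=2$. For $k\ge3$, \eqref{eq:eta} is equivalent to $\frac{k(k+1)}{(2k-1)^2}+\frac k{2(k+1)}\le1$, and both terms are below $1/2$.

\begin{lemma}\label{lem:compare}
Fix classes $i\ne c$. There are numbers $a_l\in[0,\eta_2\lambda_l]$ with $\sum_la_l\le\eta_0$, and an interval $I$ of length at most $\sum_la_l|D_{il}-D_{cl}|$, with the following property. For all $j\in\Ccal$ and $u,u'\ge0$,
\[
\log\frac{\kappa_{cj}(u')}{\kappa_{ij}(u)}=(1-\theta)(u-u')-\epsilon\qquad\text{for some }\theta\in\Big[0,\frac1{k+1}\Big]\text{ and }\epsilon\in I .
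\]
\end{lemma}
\begin{proof}
We have $0\le\partial_uX=X^2e^{-u}/k\le X/(k+1)$. The derivative of $\log\kappa_{ij}$ therefore lies in $[-1,-1+\frac1{k+1}]$, and
\[
\log\kappa_{ij}(u')-\log\kappa_{ij}(u)=(1-\theta)(u-u')
\]
with $\theta$ as stated. It remains to locate $\epsilon=\log\kappa_{ij}(u')-\log\kappa_{cj}(u')$.

Let $\delta(s)=(1-s)D_{c\cdot}+sD_{i\cdot}$ and $z=e^{-u'}/k\le1/k$. Evaluate $R$ at $\delta(s)$, and let $R_l$ be the sum of its terms with $y_t=l$. Integrating along this path gives
\[
\epsilon=\sum_lb_l\,(D_{il}-D_{cl}),\qquad b_l=\int_0^1\frac{\EE\big[R_l\,(1+z)/(1+z+R)^2\big]}{(1+z)\big(H(u',\delta(s))+h_j(u')\big)}\,ds .
\]
For $0\le R\le(k-1)/k$ we have
\[
\frac k{k+1}\cdot\frac1{(1+R)^2}\le\frac{1+z}{(1+z+R)^2}\le\frac1{(1+R)^2},\qquad\frac k{2k-1}\le\frac{1+z}{1+z+R}\le1 .
\]
The two lower bounds follow from $1+z+R\le(1+z)(1+R)$. The first upper bound follows from $(1+z+R)^2\ge(1+R)^2+2z(1+R)$ and $1+R\le2$. Define
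\[
a_l=\frac12\int_0^1\EE\frac{R_l}{(1+R)^2}\,ds ,
\]
which depends on neither $j$ nor $u'$. The bounds above give $\frac k{k+1}a_l\le b_l\le\frac{2k-1}ka_l$. Since $\frac{2k-1}k-\frac k{k+1}\le1$, all values of $\epsilon$ lie in one interval of the stated length.

The function $r/(1+r)^2$ increases on $[0,1]$. As $\sum_lR_l=R\le(k-1)/k$, we get $\sum_la_l\le\eta_0$. A single term $r\le1/k$ of $R_l$ contributes at most $r/(1+r)^2\le k/(k+1)^2$ to $R_l/(1+R)^2$. The expected number of such terms is $(k-1)\lambda_l$, so $a_l\le\eta_2\lambda_l$.
\end{proof}

\subsection{Certificates of rank one}
Call $\lambda$ \emph{regular} if $\rank A^*=C-1$ and all multipliers at $A^*$ are positive.

\begin{lemma}\label{lem:rigid}
Let $C\ge4$. Suppose that at $A^*$ the means are pairwise distinct, $\rank Z\le1$, and $\sigma_i\ge0$ for all $i$. Then the means are affinely independent and $\lambda$ is regular.
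\end{lemma}
\begin{proof}
The off-diagonal entries of $Z\succeq0$ are positive, so $Z=ww^\top$ with all $w_i>0$. Put $\omega_j=\lambda_jw_j/\sum_l\lambda_lw_l$. By \eqref{eq:stat}, $\sum_j\omega_j\mu_j=0$, and therefore
\begin{equation}\label{eq:bary}
\sum_j\omega_jD_{ij}=\beta\quad\text{for every } i .
\end{equation}
Since $\sigma_i\ge0$, we have $0<w_i^2\le K_{ii}=\kappa_{ii}(0)$. The function $\kappa_{ii}$ decreases strictly to zero, so there is a unique $F_{ii}\ge0$ with $\kappa_{ii}(F_{ii})=w_i^2$. Moreover, $F_{ii}=0$ if and only if $\sigma_i=0$. Set $F_{ij}=D_{ij}$ for $i\ne j$. Then $\kappa_{ij}(F_{ij})=w_iw_j$ for all $i$ and $j$.

For a pair $i\ne c$, put $\Delta_j=F_{ij}-F_{cj}$ and $O=\max_j\Delta_j-\min_j\Delta_j$. Let $N$ be the length of the smallest interval containing $0$ and all the $\Delta_j$. Lemma~\ref{lem:compare} with $u=F_{ij}$ and $u'=F_{cj}$ gives
\[
\Delta_j=\log(w_c/w_i)+\theta_j\Delta_j+\epsilon_j .
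\]
The numbers $\theta_j\Delta_j$ lie in an interval of length $N/(k+1)$, so
\begin{equation}\label{eq:osc}
O\le\frac N{k+1}+\sum_la_l|D_{il}-D_{cl}| .
\end{equation}

\emph{Step 1: the means are affinely independent.} We have $|D_{il}-D_{cl}|\le N$ for $l\notin\{i,c\}$, and $|D_{il}-D_{cl}|\le N+F_{ll}$ for $l\in\{i,c\}$. Thus \eqref{eq:osc} gives
\[
O\le\eta_1N+\eta_2(\lambda_iF_{ii}+\lambda_cF_{cc}).
\]
By \eqref{eq:bary}, the weighted average $\sum_j\omega_j\Delta_j$ equals $\omega_iF_{ii}-\omega_cF_{cc}$. Hence $N\le O+\omega_iF_{ii}+\omega_cF_{cc}$. Combining the two bounds, for every pair $i\ne c$,
\begin{equation}\label{eq:pi}
O\le\pi_iF_{ii}+\pi_cF_{cc},\qquad\text{where }\pi_l=\frac{\eta_1\omega_l+\eta_2\lambda_l}{1-\eta_1}>0 .
\end{equation}
By \eqref{eq:eta}, $\sum_l\pi_l\le1$.

Suppose $v\ne0$ satisfies $\sum_jv_j=0$ and $\sum_jv_j\mu_j=0$. Then $\sum_jv_jD_{lj}=0$ for all $l$. Scale $v$ so that its positive entries sum to $1$, and hence its negative entries sum to $-1$. Each of these two index sets has $\pi$-mass less than $1$. So there are $i$ and $c$ with $v_i>\pi_i$ and $-v_c>\pi_c$. For this pair, \eqref{eq:pi} gives
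\[
v_iF_{ii}-v_cF_{cc}=\sum_jv_j\Delta_j\le O\le\pi_iF_{ii}+\pi_cF_{cc}.
\]
This forces $F_{ii}=F_{cc}=0$, that is, $\sigma_i=\sigma_c=0$. Theorem~\ref{thm:structure}(a) then gives $\mu_i=\mu_c$, a contradiction. The means are therefore affinely independent, and $\rank A^*=C-1$.

\emph{Step 2: no multiplier vanishes.} Suppose $\sigma_c=0$ and take any $i\ne c$. Then $F_{cc}=0$ and $\Delta_c=D_{ic}>0$. Now $|D_{il}-D_{cl}|\le N$ for every $l$, since for $l\in\{i,c\}$ the left side equals $\Delta_c$. By \eqref{eq:osc} and \eqref{eq:eta},
\[
O\le\eta_1N\le N/2 .
\]
In particular $O<N$, so all the $\Delta_j$ have the sign of $\Delta_c$. Hence $N=\max_j\Delta_j$ and $\min_j\Delta_j=N-O\ge N/2\ge D_{ic}/2$. Using \eqref{eq:bary},
\[
0=\sum_j\omega_j(D_{ij}-D_{cj})\ge(\omega_c-\omega_i)D_{ic}+(1-\omega_i-\omega_c)\frac{D_{ic}}2=(1+\omega_c-3\omega_i)\frac{D_{ic}}2 .
\]
So $\omega_i>1/3$ for each of the $C-1\ge3$ classes $i\ne c$. This contradicts $\sum_i\omega_i=1$.
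\end{proof}

\subsection{Equiprobable tails}

\begin{lemma}\label{lem:sym}
Let $C\ge4$ and $\lambda_1\ge\lambda_2\ge\lambda_3=\dots=\lambda_C$. If the optimal means are pairwise distinct, then $\lambda$ is regular.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:structure}(a), $|T|\le1$. By part (c), a single element of $T$ would be strictly rarer than every other class. No such class exists, so all multipliers are positive.

Let $\nu$ be the average of $\mu_3,\dots,\mu_C$ and write $\mu_j=\nu+\xi_j$ for $j\ge3$. By the symmetry of $A^*$, the $\xi_j$ are the vertices of a centered regular simplex orthogonal to $\mu_1$, $\mu_2$ and $\nu$. They are distinct, so they span $C-3$ dimensions. Suppose $\rank A^*<C-1$. Then $\mu_1,\mu_2,\nu$ span a line, and $\mu_2=-\mu_1$. The rest of the proof does not use the order of $\lambda_1$ and $\lambda_2$, so we may assume that $\nu=a\mu_2$ with $0\le a<1$.

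The component of \eqref{eq:stat} for $i=3$ orthogonal to $\mu_2$ gives $(Z_{33}-K_{34})\xi_3=0$, so $Z_{33}=K_{34}$. With $q=1-\lambda_1-\lambda_2$, the components along $\mu_2$ for $i=1$ and $i=3$ give
\[
\lambda_1Z_{11}=\lambda_2K_{12}+qaK_{13},\qquad\lambda_1K_{13}=\lambda_2K_{23}+qaK_{34}.
\]
Since $Z\succeq0$, it follows that
\[
0\le\lambda_1(Z_{11}Z_{33}-K_{13}^2)=\lambda_2(K_{12}K_{34}-K_{13}K_{23}).
\]
As $K_{23}=K_{24}$, this says
\begin{equation}\label{eq:minor}
K_{31}/K_{21}\le K_{34}/K_{24}.
\end{equation}

Put $\rho=D_{21}-D_{31}=\beta(1-a)=D_{23}>0$ and $\rho'=D_{34}-D_{24}$. We have $\rho'>0$ because $A^*_{34}=a^2+\xi_3^\top\xi_4<a=A^*_{24}$. Every $|D_{2l}-D_{3l}|$ equals $\rho$ or $\rho'$. Apply Lemma~\ref{lem:compare} with $(i,c)=(2,3)$, once for $j=1$ and once for $j=4$:
\[
\log\frac{K_{31}}{K_{21}}-\log\frac{K_{34}}{K_{24}}=(1-\theta_1)\rho+(1-\theta_4)\rho'-(\epsilon_1-\epsilon_4)\ge\frac{\rho+\rho'}2-\frac{\max(\rho,\rho')}8>0 .
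\]
This contradicts \eqref{eq:minor}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tri}}\label{app:tri}
\begin{proof}
We prove two statements by induction on $C\ge4$, for all $\lambda$ in decreasing order.
\begin{itemize}
\item[$(\mathrm P_C)$] If two optimal means coincide, then $T=\{2,\dots,C\}$ or $T=\{3,\dots,C\}$.
\item[$(\mathrm R_C)$] If the optimal means are pairwise distinct, then $\lambda$ is regular.
\end{itemize}
Assume $(\mathrm R_{C'})$ for $4\le C'<C$. This assumption is empty when $C=4$.

\emph{Proof of $(\mathrm P_C)$.} Here $|T|\ge2$. By Theorem~\ref{thm:structure}, merging $T$ gives a problem with $C'<C$ classes, distinct optimal means and one nonpositive multiplier. It is not regular, so $C'\le3$. Hence one or two classes lie outside $T$. By Theorem~\ref{thm:structure}(c), they are the largest.

\emph{Proof of $(\mathrm R_C)$.} Let $\lambda^{(1)}$ be obtained from $\lambda$ by replacing $\lambda_3,\dots,\lambda_C$ with their average. Put $\lambda^{(s)}=(1-s)\lambda+s\lambda^{(1)}$ for $s\in[0,1]$. These vectors are in decreasing order, and merging $\{3,\dots,C\}$ gives the same problem for each of them. This set does not collapse at $s=0$, so by Theorem~\ref{thm:structure}(b) it collapses for no $s$. By $(\mathrm P_C)$, the optimal means are distinct along the whole path.

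The matrix $A^*$ is the unique minimizer of a jointly continuous function on a fixed compact set. It is therefore continuous in $s$, and so are $Z$ and the multipliers. Let $J$ be the set of $s$ for which $\lambda^{(s)}$ is regular. Lemma~\ref{lem:sym} gives $1\in J$. The set $J$ is open in $[0,1]$, because rank is lower semicontinuous and $\rank A^*\le C-1$ always.

For $s\in J$, the identity $Z\Lambda A^*=0$ gives $\rank Z\le1$. At a limit point of $J$ we thus have $\rank Z\le1$, nonnegative multipliers and distinct means. Lemma~\ref{lem:rigid} shows that this point lies in $J$. So $J$ is also closed, and $J=[0,1]$. This completes the induction.

If $T=\{2,\dots,C\}$, the merged problem has two classes. Its optimum is antipodal by monotonicity, which is case (i). If $T=\{3,\dots,C\}$, the merged optimum consists of three distinct unit vectors and has rank at most two, hence exactly two. This is case (ii). Otherwise $\lambda$ is regular, so $\rank Z\le1$ and Lemma~\ref{lem:rigid} gives case (iii). By Theorem~\ref{thm:structure}(b), the collapse of $\{2,\dots,C\}$ depends only on $\lambda_1$, and that of $\{3,\dots,C\}$ only on $(\lambda_1,\lambda_2)$.
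\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}
\begin{proof}
The merged problem has two classes and an antipodal optimum. There
\[
K_{12}=\Gamma(-2,q)+\Gamma(-2,p),\qquad K_{22}=2\Gamma(0,p),\qquad\sigma_2=qK_{22}-pK_{12}.
\]
Theorem~\ref{thm:structure}(b) gives \eqref{eq:one}.

For InfoNCE, let $Y(n)=1/(1+\zeta+(1-\zeta)n/k)$ and $N_r\sim\mathrm{Bin}(k-1,r)$. Define
\[
\alpha(r)=\EE\,Y(N_r),\qquad\gamma(r)=\EE\,Y(N_r+1),\qquad\bar Y(r)=Y(kr)=\frac1{1+\zeta+(1-\zeta)r}.
\]
Then $\Gamma(-2,1-r)=\zeta\alpha(r)$ and $\Gamma(0,1-r)=\gamma(r)$. So \eqref{eq:one} reads
\[
V_k(p):=\frac{p\,\zeta\,(\alpha(p)+\alpha(q))}{2q\,\gamma(q)}\ge1 .
\]

\emph{Monotonicity.} For $k=1$, we have $\alpha=1/(1+\zeta)$ and $\gamma=1/2$, which gives $p_1$. For $k\ge2$, $a\in\{0,1\}$ and $N'\sim\mathrm{Bin}(k-2,r)$,
\[
\frac{d}{dr}\EE\,Y(N_r+a)=-(k-1)\,\EE\big[Y(N'+a)-Y(N'+a+1)\big].
\]
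We have $0\le Y(n)-Y(n+1)\le Y(n+1)/k$ and $\EE\,Y(N'+a+1)\le\EE\,Y(N_r+a)$. The derivatives of $\log\alpha$ and $\log\gamma$ therefore lie in $[-1,0]$, and $(\log V_k)'\ge1/(pq)-2>0$. Since $V_k$ runs from $0$ to $\infty$, there is a unique threshold $p_k$.

\emph{Dependence on $k$.} We claim that
\begin{equation}\label{eq:jensen}
\gamma(r)\le\bar Y(r)\le\alpha(r),\qquad\text{and}\qquad\alpha(r),\gamma(r)\to\bar Y(r)\ \text{ as }k\to\infty .
\end{equation}
The function $Y$ is convex and decreasing, so $\alpha(r)\ge Y((k-1)r)\ge\bar Y(r)$. For $N\sim\mathrm{Bin}(k,r)$ we have $r\gamma(r)=\EE[NY(N)]/k$. This is at most $r\bar Y(r)$ because $nY(n)$ is concave. The limits follow from the law of large numbers. By \eqref{eq:jensen}, $V_k\ge V_\infty$ and $V_k\to V_\infty$ pointwise, where
\[
V_\infty(p)=\frac{p\,\zeta\,(3+\zeta)}{2q\,(1+\zeta+(1-\zeta)p)}.
\]
Clearing denominators gives the quadratic \eqref{eq:pinf}, so $V_\infty(p)\ge1$ exactly when $p\ge p_\infty$. Hence $p_k\le p_\infty$ and $p_k\to p_\infty$.
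\end{proof}

\subsection{Proof of Theorem~\ref{thm:several}}\label{app:several}
\begin{proof}
The matrix $A(s)$ is realized by $\mu_i=-s\mu_c+\sqrt{1-s^2}\,e_i$, where $e_1,\dots,e_m$ are the unit vertices of a centered regular simplex orthogonal to $\mu_c$. The function $psK_{12}-qK_{1c}$ is negative at $s=0$. At $s=1$ it is the multiplier of the first class in the two-class problem $(p,q)$. This is positive by Theorem~\ref{thm:structure}(c), since $p\ge q$. So there is a root in $(0,1)$.

At any root, put $w_i=\sqrt{K_{12}}$ for $i\le m$ and $w_c=K_{1c}/\sqrt{K_{12}}$. Then $\sum_j\lambda_jw_j\mu_j=0$. The matrices $ww^\top$ and $Z$ agree off the diagonal and both satisfy \eqref{eq:row}, so they are equal. By Lemma~\ref{lem:kkt}, $A(s)$ is the optimum of the merged problem, and so the root is unique. Finally, $\sigma_c=q(K_{cc}-w_c^2)$, and Theorem~\ref{thm:structure}(b) gives \eqref{eq:several}.

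\medskip
\noindent\textbf{Part (b).} A collapsed tail would give $m+1\ge4$ distinct means, one of them repeated. Theorem~\ref{thm:tri} excludes this.

\medskip
\noindent\textbf{Part (c).} Here $K_{ij}=2\psi'(A_{ij}-1)$, and $\psi'$ is positive and strictly increasing. The root satisfies $q/p=s\psi'(b(s)-1)/\psi'(-1-s)$, and the right side increases strictly in $s$ from zero. The ratio $K_{1c}^2/(K_{12}K_{cc})$ decreases strictly in $s$ and is less than $1$ at $s=1$. It exceeds $1$ at $s=0$ exactly when \eqref{eq:k1} holds. In that case \eqref{eq:several} means $s\le s^*$, which is the stated bound on $q/p$.

\medskip
\noindent\textbf{Part (a).} Now $c=3$. Write $D=D_{13}=\beta(1+s)$ and note that $D_{12}=2\beta(1-s^2)\le2D$. In the notation of \eqref{eq:H},
\[
K_{12}=2e^{-D_{12}}h_1(D_{12}),\qquad K_{13}=e^{-D}\big(h_1(D)+h_3(D)\big),\qquad K_{33}=2h_3(0).
\]
Treating $q$ and $s$ as independent variables, define
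\[
\Phi=\log\frac{psK_{12}}{qK_{13}},\qquad\Psi=\log\frac{K_{13}^2}{K_{12}K_{33}},\qquad\Xi=\Phi+\Psi=\log\frac{psK_{13}}{qK_{33}}.
\]
Let $s(q)$ be the root of $\Phi=0$ and put $\varphi(q)=\Psi(q,s(q))=\Xi(q,s(q))$. The tail collapses exactly when $\varphi(q)\ge0$. By Theorem~\ref{thm:structure}(c), $\varphi<0$ on $[1/3,1/2]$. It suffices to show that $\varphi'<0$ at every zero of $\varphi$, and that $\varphi(0+)>0$.

\emph{Derivatives in $s$.} The function $\log H(u,\delta)$ is nondecreasing in each of its arguments, and
\begin{equation}\label{eq:half}
\partial_u\log H+\sum_l\partial_{\delta_l}\log H=\frac{\EE[X(1-X)]}{\EE X}\le\frac12 .
\end{equation}
Since $\partial_sD=\beta$ and $\partial_sD_{12}=-4\beta s$, it follows that
\begin{equation}\label{eq:ds}
\partial_s\log K_{12}\ge2\beta s,\qquad\partial_s\log K_{13}\le-\beta/2,\qquad\partial_s\log K_{33}\ge0 .
\end{equation}

\emph{Derivatives in $q$.} Let $\tau=(1-e^{-D})/(1+e^{-D})\le\min(1,D/2)$. We claim that
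\begin{equation}\label{eq:dq}
0\le\partial_q\log K_{12}\le\tau,\qquad-\tau\le\partial_q\log K_{13}\le\tau/2,\qquad-\tau\le\partial_q\log K_{33}\le0 .
\end{equation}
For $k=1$ these derivatives vanish. For $k\ge2$, let $X_a$ be the value of $X$ when the term $t=2$ of $R$ is replaced by $e^{-a}/k$. Then
\[
\partial_qh_3=-(k-1)\,\EE[X_D-X_0],\qquad\partial_qh_1=(k-1)\,\EE\big[X_D-\tfrac12X_0-\tfrac12X_{D_{12}}\big].
\]
The map $a\mapsto X_a$ is increasing and concave on $[0,\infty)$, and $D\ge D_{12}/2$. Hence
\[
0\le\partial_qh_1\le\tfrac{k-1}2\,\EE[X_D-X_0].
\]
Next, $X_D-X_0=(1-e^{-D})X_DX_0/k$ and $\EE X_0\le\EE X$. For $h_3$, all arguments are at most $D$, so $(1-e^{-D})X_D\le\tau$. For $h_1$, all arguments are at most $2D$, so
\[
(1-e^{-D})X_D\le\tau\,\frac{1+e^{-D}}{1+e^{-2D}}\le\frac32\tau .
\]
Thus $-\tau\le\partial_q\log h_3\le0$ and $0\le\partial_q\log h_1\le\frac34\tau$. Since $h_1/(h_1+h_3)\le2/3$, this proves \eqref{eq:dq}.

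\emph{The sign of $\varphi'$ at a zero.} By \eqref{eq:ds} and \eqref{eq:dq}, $\partial_s\Phi>0$ and $\partial_q\Phi\le-1/(pq)+2<0$. So $s(q)$ is differentiable with $s'>0$. The same bounds give
\[
\partial_s\Psi\le-\beta(1+2s)<-D,\qquad\partial_q\Psi\le D,\qquad\partial_s\Xi\le\frac1s,\qquad\partial_q\Xi\le-\frac1q+\frac34D .
\]
Let $\varphi(q)=0$. Then $q<1/3$. The balanced problem has $s(1/3)=1/2$, so $s<1/2$. If $s'(q)\ge1$, then $\varphi'=\partial_q\Psi+s'\partial_s\Psi<0$.

Suppose instead that $s'(q)<1$. Each argument of $H$ in $h_1(D)$ and in $h_3(D)$ exceeds the corresponding argument in $h_3(0)$ by at most $D$. So \eqref{eq:half} gives $K_{13}\le e^{-D/2}K_{33}$. From $\Xi=0$ and $s<1/2$ we obtain
\[
\frac1q\ge\frac{e^{D/2}}s\ge\frac1s+D .
\]
Hence $\varphi'=\partial_q\Xi+s'\partial_s\Xi\le-D/4<0$.

\emph{The limit $q\to0$.} The entries of $K$ are bounded above and away from zero, so $s(q)\to0$ and $\varphi(0+)=\Psi(0,0)$. At $q=s=0$, the inequality $(h_1+h_3)^2\ge4h_1h_3$ gives
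\[
e^{\Psi(0,0)}\ge\frac{h_3(\beta)}{h_3(0)}\Big/\frac{h_1(2\beta)}{h_1(\beta)}.
\]
With $\chi=e^{-\beta}$, definition \eqref{eq:H} yields
\[
\frac{h_3(\beta)}{h_3(0)}=1+\frac{1-\chi}k\cdot\frac1{1+\chi},\qquad\frac{h_1(2\beta)}{h_1(\beta)}\le1+\frac{1-\chi}k\cdot\frac\chi{1+\chi^2}.
\]
Since $\chi/(1+\chi^2)<1/2<1/(1+\chi)$, we conclude that $\varphi(0+)>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:scl}}\label{app:scl}
\begin{proof}
Define $g_{ij}$ as in \eqref{eq:K}, with the negatives drawn from the SCL distribution for anchor class $i$. Put $K_{ii}=0$ and
\[
K_{ij}=\frac{g_{ij}}{1-\lambda_i}+\frac{g_{ji}}{1-\lambda_j}\qquad(i\ne j).
\]
The derivative of $S$ is again $\frac12\langle\Lambda K\Lambda,\cdot\rangle$, so Lemma~\ref{lem:kkt} holds with the same proof.

If the minority classes collapse, monotonicity forces their common mean to be $-\mu_1$. At this configuration,
\[
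Q(v)=\frac{pq}nK_{12}\sum_{j\ge2}(v_1+v_j)^2-\frac{q^2}{n^2}K_{23}\sum_{2\le i<j}(v_i-v_j)^2 .
\]
With $z_j=v_1+v_j$, the last sum equals $n\sum_jz_j^2-(\sum_jz_j)^2$. Hence $Q\ge0$ if and only if $pK_{12}\ge qK_{23}$. Here
\[
K_{12}=\frac{\Gamma(-2,1)}q+\frac{\Gamma(-2,1-r)}{1-q/n},\qquad K_{23}=\frac{2\Gamma(0,1-r)}{1-q/n},
\]
which gives \eqref{eq:scl}.

For InfoNCE, \eqref{eq:scl} becomes
\[
p\,\zeta\Big[\frac{1-q/n}{1+\zeta}+q\,\alpha(r)\Big]\ge2q^2\gamma(r).
\]
By \eqref{eq:jensen}, this holds for all $k$ if and only if it holds with $\alpha$ and $\gamma$ replaced by $\bar Y$. Since $(1-q/n)/\bar Y(r)=1+\zeta p+q-2q/n$, that condition is
\[
p\,\zeta\Big[\frac{1+\zeta p+q-2q/n}{1+\zeta}+q\Big]\ge2q^2 .
\]
It is most restrictive at $n=2$, where it reduces to \eqref{eq:sclinf}.
\end{proof}

\end{document}
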